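# Density estimation for band-limited processes under renewal sampling: the exact exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary band-limited process in $\mathbb R^d$, $d\ge2$, is observed at $n$ recorded epochs of an independent renewal process whose gaps have a known bounded density and finite mean. Under moment, joint density and pairwise weak dependence conditions, the minimax pointwise mean squared error for a marginal density of Hölder smoothness $s$ is shown to be $n^{-2s/(2s+d-1+\gamma)+o(1)}$. The number $\gamma\in[0,1]$ is given explicitly by the Laplace transform of the gaps and the Nyquist rate. Poisson sampling at any fixed rate has $\gamma<1$, and so beats the classical rate for independent data by a power of $n$. Periodic sampling below the Nyquist rate does not. The main step is to show that the samples fix the value of a bounded band-limited function at a given time to within $\delta$ with probability $\delta^{\gamma+o(1)}$.

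*AMS classifications:* Primary 62G07; secondary 62M09, 94A20, 60F10

*Keywords:* Density estimation; Renewal sampling; Nyquist rate; Minimax rate; Subharmonic function

## 1. Introduction

Let $X=\{X(t),\ t\in\mathbb R\}$ be a stationary process in $\mathbb R^d$ with marginal density $f$, observed at the epochs $t_1<\dots<t_n$ of a renewal process of fixed rate $\theta$. The usual estimate of $f$ is

$$f_n(x)=\frac1n\sum_{k=1}^nK_b(x-X(t_k)),\qquad K_b(x)=b^{-d}K(x/b).$$

Masry (1983) studied its mean squared error. Wu (1997) showed that under strong mixing it converges uniformly at the rate which is optimal for independent data. Rates of the independent case were also obtained by Blanke and Pumo (2003) and Lejeune (2007) for other schemes and estimates. Amorino and Gloter (2022) proved such a rate to be minimax for scalar diffusions in an intermediate sampling regime. For smoothness $s$ and squared error, this benchmark is $n^{-2s/(2s+d)}$ (Stone, 1980).

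Random sampling owes its interest to aliasing. Poisson samples identify a spectrum even below the Nyquist rate, where periodic samples cannot (Shapiro and Silverman, 1960; Masry, 1978). We ask what this is worth in density estimation, in the setting where a Nyquist rate exists.

**Definition 1.1.** A square integrable stationary process is *band-limited with Nyquist rate $W$* if the spectral measure of each coordinate is carried by $[-\pi W,\pi W]$. For $\Lambda\subset\mathbb R$ put

$$w_W(\Lambda)=\sup\{|F(0)|:\ F\text{ entire},\ |F(z)|\le e^{\pi W|\operatorname{Im}z|},\ F=0\text{ on }\Lambda\}.$$

Thus $w_W(\Lambda)$ is the uncertainty at time $0$ left by sampling a bounded band-limited function on $\Lambda$.

We determine the minimax exponent for $d\ge2$ and every gap law with bounded density and finite mean, over the class of band-limited processes described in Section 2. The dimension $d$ in the benchmark is replaced by $d-1+\gamma$ (Theorem 3.1). At and above the Nyquist rate, $\gamma=0$. For Poisson sampling with $\theta<W$, $\gamma$ is the root in $(0,1)$ of

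$$\frac1{1-\gamma}-\frac1{3-\gamma}+\frac1{5-\gamma}-\cdots=\frac{\pi W}{4\theta}.\tag{1.1}$$

Periodic sampling at the same rate gives $\gamma=1$ (Proposition 3.1).

The gain comes from rare stretches, of length of order $\log n$, in which the epochs are dense enough to reveal an arc of the path. Theorem 3.2 identifies $\gamma$ as the exponent of the lower tail of $w_W$. Classical sampling theory concerns exact or stable recovery (Beurling and Malliavin, 1967; Landau, 1967; for random sequences, Seip and Ulanovskii, 1997). We know of no earlier determination of this tail below the Nyquist rate.

Several tools are borrowed. Building entire functions from subharmonic ones is a standard approach to the Beurling–Malliavin theory (see Koosis, 1992). Integrals of counting functions along lines appear in Essén et al. (1985). The telescoping form of our estimate is the multilevel idea of Heinrich (1998) and Giles (2008).

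Our results concern exponents and pointwise loss. Logarithmic factors, uniform loss and $d=1$ are not treated. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Assumptions and preliminaries

Fix $d\ge2$ and $s,W,M>0$.

**Assumption 1.** $X$ is strictly stationary, has continuous paths, and is band-limited with Nyquist rate $W$. Also $(E\|X(0)\|^q)^{1/q}\le Mq$ for all $q\ge1$.

**Assumption 2.** The derivatives of $f$ of orders $0,\dots,k=\lceil s\rceil-1$ are bounded by $M$. Those of order $k$ are Hölder with exponent $s-k$ and constant $M$.

**Assumption 3.** For $\tau>0$, the pair $(X(0),X(\tau))$ has a density bounded by $M(1+\tau^{-d})$. If $|\phi|\le1$ and $\phi$ is 1-Lipschitz, then

$$|\operatorname{cov}\{\phi(X(0)),\phi(X(\tau))\}|\le M\tau^{-d-4},\qquad\tau\ge1.$$

The density bound is the usual one for differentiable paths (see Lejeune, 2007). The covariance bound is of the type introduced by Doukhan and Louhichi (1999). It holds if the strong mixing coefficient between $X(0)$ and $X(\tau)$ is at most $M\tau^{-d-4}/4$. Strong mixing of the whole process is unavailable, since the past of a band-limited path determines its future. Let $\mathcal P$ be the class of processes satisfying Assumptions 1–3.

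**Assumption 4.** We have $t_0=0$. The gaps $t_k-t_{k-1}$ are positive, i.i.d. and independent of $X$, with a bounded density and finite mean $1/\theta$.

Extend the epochs by i.i.d. gaps to $\Lambda^\circ=\{t_k:k\in\mathbb Z\}$. Let $\Lambda^*$ be the stationary renewal process with the same gap law.

By Stone (1966), the renewal measure is the sum of a finite measure and one with a bounded density tending to $\theta$. Hence the renewal density $h$ is bounded, and $h\ge\theta/2$ on some half-line $[L_0,\infty)$. The factorial moment densities of order $m$ of $\Lambda=\Lambda^*$ or $\Lambda=\Lambda^\circ\setminus\{0\}$ are therefore at most $C^m$, so

$$E\prod_{\lambda\in\Lambda}(1+a(\lambda))\le\exp\Big(C\int a\Big),\qquad a\ge0.\tag{2.1}$$

For $z\ge0$ define $\Phi(z)$ by

$$Ee^{-\Phi(z)t_1}=e^{-z},$$

and put $I(\nu)=\sup_{z\ge0}\{z\nu-\Phi(z)\}$. The function $\Phi$ is strictly convex, with $\Phi(0)=0$, $\Phi'(0)=\theta$ and $\Phi(z)\le Ce^z$. The function $I$ is convex, zero for $\nu\le\theta$, and positive for $\nu>\theta$. Chernoff's bound and Cramér's theorem give

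$$P(t_m\le L)\le e^{-LI(m/L)},\qquad P(t_{\lfloor\nu L\rfloor-1}\le L-C)=e^{-LI(\nu)+o(L)}.\tag{2.2}$$

The second relation holds as $L\to\infty$ for each fixed $\nu=\Phi'(z)$, and then $I(\nu)=z\nu-\Phi(z)$.

Let $\Gamma(x)=\operatorname{arcosh}(1/|x|)$ for $|x|\le1$, and $\Gamma(x)=0$ otherwise. The set $\{\Gamma>v\}$ has length $2/\cosh v$. For $0<\beta<1$ put

$$\Omega(\beta)=\frac1{\pi\beta}\int_{-1}^1\Phi(\beta\Gamma(x))\,dx=\frac2\pi\int_0^\infty\frac{\Phi'(\beta v)}{\cosh v}\,dv.$$

This function is finite, continuous and strictly increasing, and $\Omega(0+)=\theta$. Define

$$\gamma=\inf\{\beta\in(0,1):\Omega(\beta)>W\},\qquad\inf\emptyset=1.\tag{2.3}$$

Thus $\gamma=0$ exactly when $\theta\ge W$.

Apart from Lemma 2.4, the lemmas below are proved in Appendix A. We write $\langle\cdot\rangle$ for the mean over a circle. The Riesz measure of a function $u$ is $\Delta u/2\pi$.

**Lemma 2.1.** *For every $r>0$, $\ w_W(\Lambda)\le\exp\{\pi Wr-\sum_{\lambda\in\Lambda}\Gamma(\lambda/r)\}$.*

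The next lemma is the reason why no weight does better than $\Gamma$.

**Lemma 2.2.** *Let $\phi$ be analytic in the unit disc, with $|\operatorname{Im}\phi|\le\pi/2$. Let $\xi$ be the boundary function of $\operatorname{Re}\phi$, and let $m=\langle\xi^+\rangle$. If $\Psi$ is convex and nondecreasing with $\Psi(0)=0$, then*

$$\langle\Psi(\xi^+)\rangle\le\frac{me^m}{\pi}\int_{-1}^1\Psi(\Gamma(x))\,dx.$$

**Lemma 2.3.** *Let $0<\beta<1$ and $W_0>\Omega(\beta)$. There is $\varepsilon_0>0$ with the following property. Suppose $\nu\ge\theta$ is bounded and $T$-periodic, and $\int_0^TI(\nu)<\varepsilon_0T$. Then there is a continuous subharmonic function $u_0\le\pi W_0|\operatorname{Im}z|$ on $\mathbb C$ whose Riesz measure dominates the measure $\nu(x)dx$ on $\mathbb R$, and*

$$u_0(0)\ge-\beta^{-1}\int_0^TI(\nu).$$

We quote the one-dimensional case of the extension theorem of Ohsawa and Takegoshi (1987).

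**Lemma 2.4.** *If $u$ is subharmonic on $\mathbb C$ and $u(0)>-\infty$, there is an entire $F$ with $F(0)=1$ and*

$$\int_{\mathbb C}|F|^2e^{-2u}(1+|z|^2)^{-2}\le Ce^{-2u(0)},$$

*where $C$ is an absolute constant.*

**Lemma 2.5.** *Let $0<\beta<1$ and $W'>\Omega(\beta)$. For $\Lambda=\Lambda^*$ and for $\Lambda=\Lambda^\circ\setminus\{0\}$,*

$$P(w_{W'}(\Lambda)\le\delta)\le C\delta^\beta,\qquad\delta>0.$$

We now describe the configurations of epochs that our estimate uses. Given $W_1>W$, a length $L$ and an integer $J$, consider the cells $[jL,(j+1)L)$, $-J\le j<J$. A *type* is a vector $\mathbf m=(m_j)$ of nonnegative integers. A *pattern* of type $\mathbf m$ is a set $\Pi$ with $m_j$ points in cell $j$. In each occupied cell, the first point must lie in $[jL,jL+1]$ and the last within $L-L_0-1$ of the first. Put

$$p(\mathbf m)=\prod_{m_j>0}P(t_{m_j-1}\le L-L_0-1),\qquad\delta(\mathbf m)=\sup_{\Pi\text{ of type }\mathbf m}w_{W_1}(\Pi).$$

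Two types are *neighbours* if one, $\mathbf m^-$, is obtained from the other, $\mathbf m^+$, by emptying one cell. Then $\delta(\mathbf m^+)\le\delta(\mathbf m^-)$.

**Lemma 2.6.** *Let $\gamma<\beta<1$ and $\varepsilon,A>0$. There are $W_1>W$, $J$ and $a>0$ such that, for large $R$ and $L=aR$, there is a chain of neighbouring types $\mathbf m_0=0,\mathbf m_1,\dots,\mathbf m_r$, $r\le4J^2$, with*

(i) *$\delta(\mathbf m_r)\le e^{-AR}$, and $p(\mathbf m_l)\ge e^{-CR}$ for all $l$;*

(ii) *$p(\mathbf m_l^+)\ge e^{-\varepsilon R}\delta(\mathbf m_l^-)^\beta$, where $\mathbf m_l^+$ and $\mathbf m_l^-$ are the larger and the smaller of $\mathbf m_{l-1},\mathbf m_l$.*

Let $K$ be a Lipschitz kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Let $b$ be a negative power of $n$. Apply Lemma 2.6 with $R=\log(1/b)$, $A=s+d+1$ and $\varepsilon<1$.

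Choose a real Schwartz function $\omega$ with $\omega(0)=1$ and spectrum in $[-\pi(W_1-W),\pi(W_1-W)]$. Among the $L^2$ functions with spectrum in $[-\pi W_1,\pi W_1]$ that agree with $X(t+\cdot)\omega(\cdot)$ on $\Pi$, take the one of least norm. Let $\hat X(t,\Pi)$ be its value at $0$. Set

$$\phi(t,\Pi)=K_b(x-\hat X(t,\Pi))\,1\{\delta(\mathbf m)\le b\},$$

where $\mathbf m$ is the type of $\Pi$.

Let $q=\lceil R^2\rceil$ and $n'=\lfloor n/q\rfloor$. For $0\le i<n'$, group $i$ consists of $t_{iq+1},\dots,t_{iq+q}$, and $T_i=t_{iq}+L_0+JL$. For $t\in[T_i,T_i+1]$, say that $\Pi$ *occurs* if $t+\Pi$ consists of epochs of group $i$, and those belonging to any one cell are consecutive. Give an occurrence the weight

$$v(t,\Pi)=\Big\{p(\mathbf m)\prod_{m_j>0}h(d_j)\Big\}^{-1}.$$

Here $d_j$ is the distance from the first point of $t+\Pi$ belonging to cell $j$ back to the preceding point of $(t+\Pi)\cup\{t_{iq}\}$. Note that $d_j\ge L_0$. Define

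$$\xi_i(t)=\sum_{l=1}^r\pm\sum_{\substack{\Pi\text{ occurs}\\ \text{with type }\mathbf m_l^+}}v(t,\Pi)\{\phi(t,\Pi)-\phi(t,\Pi^-)\},\qquad\hat f_n(x)=\frac1{n'}\sum_{i<n'}\int_{T_i}^{T_i+1}\xi_i(t)\,dt.$$

In this formula $\Pi^-\subset\Pi$ is the pattern of type $\mathbf m_l^-$, and the sign is positive when step $l$ fills a cell.

**Lemma 2.7.** *The following bounds hold for large $n$, uniformly in $X\in\mathcal P$ and $x\in\mathbb R^d$.*

(i) *Under Assumption 4, or if $t_k=k/\theta$, $\ E(f_n(x)-f(x))^2\le C(b^{2s}+n^{-1}b^{-d})$.*

(ii) *Under Assumption 4 with $\gamma<\beta<1$,*

$$E(\hat f_n(x)-f(x))^2\le C(b^{2s}+n^{-1}b^{1-d-\beta-(d+5)\varepsilon}).$$

The minimax risk is

$$\mathcal R_n=\inf_{\tilde f}\ \sup_{X\in\mathcal P}\ \sup_{x\in\mathbb R^d}E(\tilde f(x)-f(x))^2.$$

The infimum is over all estimates based on $(t_k,X(t_k))_{1\le k\le n}$. They may depend on the gap law and on the parameters of $\mathcal P$.

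**Lemma 2.8.** *There is $M_0=M_0(d,s,W)$ such that, for $M\ge M_0$ and under Assumption 4,*

$$\liminf_{n\to\infty}\frac{\log\mathcal R_n}{\log n}\ge-\frac{2s}{2s+d-1+\gamma}.$$

*If instead $t_k=k/\theta$ with $\theta<W$, the same holds with $\gamma=1$.*

## 3. Exact rates of convergence

**Theorem 3.1.** *Let $d\ge2$ and $M\ge M_0$, and suppose Assumption 4 holds. With $\gamma$ given by (2.3),*

$$\mathcal R_n=n^{-2s/(2s+d-1+\gamma)+o(1)}.$$

**Proof.** Lemma 2.8 is the lower bound. If $\gamma=1$, apply Lemma 2.7(i) with $b=n^{-1/(2s+d)}$. Otherwise apply Lemma 2.7(ii) with $b=n^{-1/(2s+d-1+\beta)}$, and let $\varepsilon\downarrow0$ and $\beta\downarrow\gamma$. ∎

**Theorem 3.2.** *Under Assumption 4, $\ P(w_W(\Lambda^*)\le\delta)=\delta^{\gamma+o(1)}$ as $\delta\downarrow0$.*

**Proof.** The upper bound is trivial if $\gamma=0$, and follows from Lemma 2.5 otherwise. Lemma 2.1 with $r=1$ gives $w_W(\Lambda^*)\le C\operatorname{dist}(0,\Lambda^*)$. The probability is therefore at least $c\delta$, which settles the case $\gamma=1$.

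If $\gamma<\beta<1$, apply Lemma 2.6 with $A=1$ and $\delta=e^{-R}$. Let $\mathbf m$ be the first type in the chain with $\delta(\mathbf m)\le\delta$. It is larger than its predecessor, so $p(\mathbf m)\ge\delta^{\beta+\varepsilon}$ by (ii). By the bounds on $h$, a unit interval starting at least $L_0$ after an epoch contains an epoch with probability at least $c$. Proceeding through the cells from left to right, we find that $\Lambda^*$ contains a pattern of type $\mathbf m$ with probability at least $c^{2J}p(\mathbf m)$. On that event $w_W(\Lambda^*)\le\delta$. Let $\varepsilon\downarrow0$ and $\beta\downarrow\gamma$. ∎

**Example 3.1.** For Poisson sampling $\Phi(z)=\theta(e^z-1)$. Expanding $1/\cosh v$ gives

$$\Omega(\beta)=\frac{4\theta}\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1-\beta}.$$

This tends to infinity as $\beta\uparrow1$. So for $\theta<W$ the exponent is the root $\gamma_P\in(0,1)$ of (1.1). It decreases continuously from $1$ to $0$ as $\theta/W$ increases from $0$ to $1$, and equals $1/2$ at $\theta/W\approx0.453$.

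For Gamma gaps of shape $a\ge1$ and mean $1/\theta$ we have $\Phi'(z)=\theta e^{z/a}$, so $\gamma=\min(1,a\gamma_P)$. If the gaps are never shorter than $1/W$, then $\Phi'\le W$ and $\gamma=1$.

Combining the example with Lemmas 2.7(i) and 2.8 gives the following comparison.

**Proposition 3.1.** *Let $d\ge2$, $M\ge M_0$ and $0<\theta<W$. Periodic sampling at rate $\theta$ has $\mathcal R_n=n^{-2s/(2s+d)+o(1)}$. Poisson sampling at rate $\theta$ has*

$$\mathcal R_n=n^{-2s/(2s+d-1+\gamma_P)+o(1)},\qquad0<\gamma_P<1.$$

## Appendix A

**Proof of Lemma 2.1.** On the plane slit along $\{x\in\mathbb R:|x|\ge r\}$, the principal root satisfies $\operatorname{Re}\sqrt{r^2-z^2}\ge|\operatorname{Im}z|$. So $F(z)\exp(-\pi W\sqrt{r^2-z^2})$ is analytic and bounded by one there. The map $z=2r\zeta/(1+\zeta^2)$ takes the unit disc onto this domain. The preimage of $\lambda\in(-r,r)$ has modulus $e^{-\Gamma(\lambda/r)}$. Divide by the Blaschke factors of these preimages and evaluate at $0$. ∎

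**Proof of Lemma 2.2.** Every admissible $\Psi$ is a mixture of the functions $(\cdot-t)^+$, $t\ge0$. Put

$$m(t)=\langle(\xi-t)^+\rangle,\qquad\kappa(t)=\frac1\pi\int(\Gamma-t)^+=\frac4\pi\arctan e^{-t}.$$

It suffices to show that $m(t)\le me^m\kappa(t)$. Since $\phi\in H^2$, dilation allows us to assume that $\phi$ is analytic on the closed disc with values in the open strip.

Let $t_0=\max(0,\operatorname{Re}\phi(0))$, so that $t_0\le m$. By Jensen's formula,

$$N(\zeta)=\langle\log|\phi-\zeta|\rangle-\log|\phi(0)-\zeta|$$

is nonnegative and has compact support in the strip. It is subharmonic away from $\phi(0)$. Its Riesz measure is the boundary distribution of $\phi$ minus the unit mass at $\phi(0)$. Integrating $(\operatorname{Re}\zeta-t)^+$ against this measure gives

$$m(t)=\frac1{2\pi}\int N(t+i\eta)\,d\eta,\qquad t>t_0.$$

For $t_1>t_0$ and $a>0$, the maximum principle in a half-strip gives

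$$N(t_1+a+i\eta)\le\int_{-\pi/2}^{\pi/2} H_a(\eta,\eta')N(t_1+i\eta')\,d\eta',$$

where $H_a(\eta,\eta')=\frac2\pi\sum_{k\ge1}e^{-ka}\sin k(\eta+\frac\pi2)\sin k(\eta'+\frac\pi2)$. This kernel is symmetric. Hence its integral in $\eta$ is the harmonic measure of the vertical side,

$$\frac2\pi\arctan\frac{\cos\eta'}{\sinh a}\le\kappa(a).$$

It follows that $m(t_1+a)\le\kappa(a)m$.

Let $t_1\downarrow t_0$. Concavity of $\arctan$ gives $\kappa(t-t_0)\le e^{t_0}\kappa(t)$, which proves the claim for $t>t_0$. For $t\le t_0$, use $m(t)\le m$ and $e^{t_0}\kappa(t)\ge1$. ∎

**Proof of Lemma 2.3.** Identify $\mathbb R/T\mathbb Z$ with the unit circle. Choose $m_0>0$ so small that

$$\varepsilon_0=\beta m_0(W_0-e^{m_0}\Omega(\beta))>0.$$

Let $\xi$ be as in Lemma 2.2. That lemma and the inequality $z\nu\le I(\nu)+\Phi(z)$ give

$$\beta\langle\xi^+(\nu-W_0)\rangle\le\langle I(\nu)\rangle-\beta m(W_0-e^m\Omega(\beta)).$$

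If $m\le m_0$, the right side is at most $\langle I(\nu)\rangle$. If $m\ge m_0$, applying the inequality to $m_0\xi/m$ shows that the left side is negative. In both cases

$$\int_0^T\xi^+(\nu-W_0)\le\beta^{-1}\int_0^TI(\nu).\tag{A.1}$$

The choice $\xi\equiv m_0$ also shows that $\langle\nu\rangle<W_0$.

Let $\Sigma$ be the set of periodic functions $\sigma$ with $0\le\sigma\le W_0$ and $\langle\sigma\rangle=\langle\nu\rangle$. Put $k(z)=\log|2\sin(\pi z/T)|$ and

$$U_\sigma(z)=\int_0^Tk(z-x)(\nu-\sigma)(x)\,dx.$$

This function is continuous, bounded, and harmonic off the real line. Hence

$$u_0=\pi W_0|\operatorname{Im}z|+U_\sigma-\max_{\mathbb R}U_\sigma$$

is at most $\pi W_0|\operatorname{Im}z|$. Its Riesz measure is $(W_0+\nu-\sigma)dx\ge\nu\,dx$. Moreover,

$$-u_0(0)=\max_\mu\int_0^T\xi_\mu(\nu-\sigma),\qquad\xi_\mu(x)=\int\{k(t-x)-k(x)\}\,\mu(dt),$$

where $\mu$ ranges over the probability measures on the circle.

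Both $\sigma$ and $\mu$ range over convex weak* compact sets, and the integral is affine and continuous in each. By the minimax theorem, it suffices to find for each $\mu$ some $\sigma\in\Sigma$ that makes the integral at most $\beta^{-1}\int_0^T I(\nu)$.

The function $\xi_\mu$ is the boundary real part of

$$\int\log\frac{1-\zeta e^{-2\pi it/T}}{1-\zeta}\,\mu(dt).$$

Each nonconstant fraction here maps the disc onto a half-plane whose boundary passes through $0$. So the imaginary part of the integral lies in an interval of length $\pi$. Therefore (A.1) applies to $\xi_\mu-a$ for every real $a$.

Choose $a$ and $\sigma\in\Sigma$ so that $\sigma=W_0$ on $\{\xi_\mu>a\}$ and $\sigma=0$ on $\{\xi_\mu<a\}$. Then

$$\int\xi_\mu(\nu-\sigma)=\int(\xi_\mu-a)(\nu-\sigma)\le\int(\xi_\mu-a)^+(\nu-W_0),$$

and (A.1) finishes the proof. ∎

**Proof of Lemma 2.5.** Since $\beta$ may be increased slightly, it is enough to prove that

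$$\limsup_{R\to\infty}R^{-1}\log P(w_{W'}(\Lambda)\le e^{-R})\le-\beta.$$

Fix $W_0\in(\Omega(\beta),W')$ and a small $\eta>0$. Put $\ell=\sqrt R$ and $y=\ell/\log(1+\eta)$. Constants multiplying $\eta$ below do not depend on $\eta$.

*Step 1: counts.* Let $N_j$ be the number of points in $Q_j=[(j-\frac12)\ell,(j+\frac12)\ell)$. Define the excess $e(\cdot)$ to be $((N_j-1)/\ell-\theta)^+$ on $Q_j$ for $j\ne0$, and $0$ on $Q_0$. Put $E_j=\int_{Q_j}I(\theta+e)$.

Reveal the cells outward from $Q_0$, always including the first epoch beyond the revealed interval on each side. The unrevealed gaps remain i.i.d. By (2.2), therefore,

$$P(E_j\ge x\mid\text{earlier cells})\le e^{-x},\qquad j\ne0.\tag{A.2}$$

Let $A\ge\max(1,1/\varepsilon_0)$ be a large constant, and let $T$ be an odd multiple of $\ell$ in $[2AR,3AR]$. Call $[-T/2,T/2)$ the near region and its complement the far region. Put $Y(a)=R^{3/4}|a|^{1/4}$. Divide the far region into blocks of cells, each of length between $Y(a)$ and $2Y(a)$, where $a$ is its inner endpoint.

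Let $\mathcal E$ be the event that the excess has mean at most $\eta$ on every block and that

$$N_0+\sum_{\lambda\notin Q_0}y^2/\lambda^2\le\eta R.\tag{A.3}$$

By Jensen's inequality and (A.2), a block $B$ fails with probability at most $2^{|B|/\ell}e^{-|B|I(\theta+\eta)/2}$. For large $A$ and $R$, these probabilities sum to at most $e^{-R}$. By (2.1), each fixed exponential moment of the left side of (A.3) is $e^{O(\ell)}$. Hence $P(\mathcal E^c)\le2e^{-R}$.

Put

$$V=\frac12\sum_{\lambda\in Q_0}\log(1+R^2/\lambda^2),\qquad Z=V+\frac{1+\eta}\beta\sum_{\rm near}E_j,\qquad\beta'=\frac\beta{1+2\eta}.$$

By (2.1), $Ee^{\beta'V}\le\exp(CR^{\beta'}\ell^{1-\beta'})=e^{o(R)}$. There are $O(\sqrt R)$ near cells, so (A.2) gives

$$Ee^{\beta'Z}\le e^{o(R)}.\tag{A.4}$$

*Step 2: a subharmonic function.* Work on $\mathcal E\cap\{Z<R\}$. Let $\chi_y(x)=y/(\pi(x^2+y^2))$ and

$$D(z;a,y)=\log\frac{|z-a|}{|\operatorname{Re}z-a+i(|\operatorname{Im}z|+y)|}.$$

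This function is nonpositive and decreasing in $y$. Its Riesz measure is the unit mass at $a$ minus $\chi_y(x-a)dx$. Its value at $0$ is $-\frac12\log(1+y^2/a^2)$.

Let $\tilde e$ be the $T$-periodic extension of the near part of the excess, and let $\nu=\chi_y*(\theta+\tilde e)$. By Jensen's inequality,

$$\int_0^TI(\nu)\le\sum_{\rm near}E_j<\varepsilon_0T.$$

Take $u_0$ from Lemma 2.3 and set

$$\begin{aligned}u(z)={}&(1+\eta)u_0(z)+C_1\eta\pi|\operatorname{Im}z|+\sum_{\lambda\in Q_0}D(z;\lambda,R)+\sum_{\lambda\notin Q_0}D(z;\lambda,y)\\&+(1+\eta)\int_{\rm far}\{D(z;a,Y(a))-D(z;a,y)\}e(a)\,da.\end{aligned}$$

As $a$ ranges over a block, $\chi_{Y(a)}(x-a)$ and $Y(a)^2/a^2$ vary by bounded factors. Also $\int_{\rm far}\chi_{Y(a)}(x-a)\,da\le C$. Indeed, $Y(a)$ is comparable to $Y(x)$ when $|x|/2\le|a|\le2|x|$, and elsewhere the integrand is at most $CY(a)/a^2$. On $\mathcal E$ we therefore have

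$$\int_{\rm far}\chi_{Y(a)}(x-a)e(a)\,da\le C\eta,\qquad\int_{\rm far}\frac{Y(a)^2}{a^2}e(a)\,da\le C\eta R.\tag{A.5}$$

By (A.3) and (A.5), the tails of the sum and the integral defining $u$ converge locally uniformly.

Since $|(\log\chi_y)'|\le1/y$,

$$\sum_{\lambda\notin Q_0}\chi_y(x-\lambda)\le(1+\eta)\Big\{\nu(x)+\ell^{-1}+\int_{\rm far}\chi_y(x-a)e(a)\,da\Big\}.$$

Also $\sum_{\lambda\in Q_0}\chi_R(x-\lambda)\le\eta$. Thus, for a large absolute constant $C_1$, the Riesz measure of $u$ is nonnegative and has a unit atom at each point of $\Lambda$. So $u$ is subharmonic. Since $Y(a)\ge y$ in the far region, it satisfies

$$u\le\pi W_2|\operatorname{Im}z|,\qquad u(0)\ge-Z-C\eta R,$$

where $W_2=(1+\eta)W_0+C_1\eta<W'$ for small $\eta$.

*Step 3: an entire function.* Take $F$ from Lemma 2.4. It vanishes on $\Lambda$, because $e^{-2u}$ is not integrable near any point of $\Lambda$. The mean value inequality on unit discs gives

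$$|F(z)|\le C(1+|z|^2)e^{\pi W_2|\operatorname{Im}z|-u(0)}.$$

Multiplying $F$ by $(\sin az/az)^2$, with $2a=\pi(W'-W_2)$, shows that $w_{W'}(\Lambda)\ge ce^{u(0)}$. By (A.4),

$$P(w_{W'}(\Lambda)\le e^{-R})\le2e^{-R}+P(Z\ge(1-C\eta)R)\le e^{-\beta'(1-C\eta)R+o(R)}.$$

Let $\eta\downarrow0$. ∎

**Proof of Lemma 2.6.** Since $\Omega(\beta)>W$, there are $B<\infty$ and $W_1>W$ with

$$\int\Phi(\beta\min(\Gamma,B))>\beta\pi W_1.$$

On $[-1,1]$ put $\nu=\Phi'(\beta\min(\Gamma,B))$, and let $\mu=\int\Gamma\nu-\pi W_1$. Both $\nu$ and $I(\nu)$ are continuous, and

$$0\le\int I(\nu)=\beta\int\min(\Gamma,B)\,\nu-\int\Phi(\beta\min(\Gamma,B))<\beta\mu.\tag{A.6}$$

Let $\mathbf m^{(0)}=0$. For $1\le k\le J$, let $\mathbf m^{(k)}$ have $\lfloor L\nu(j/k)\rfloor$ points in cell $j$ for $-k\le j<k$, and none elsewhere. Pass from $\mathbf m^{(k-1)}$ to $\mathbf m^{(k)}$ by visiting these cells in turn, emptying each if it is occupied and then refilling it. This defines the chain.

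Consider any type $\mathbf m$ on the $k$th leg. In all but three of the $2k$ cells, its count is $\lfloor L\nu(x)\rfloor$ for some $x$ within $C/k$ of $j/k$. Each remaining count is zero or of the form $\lfloor L\nu(x)\rfloor$. Apply (2.2) and Lemma 2.1 with $r=kL$, and compare Riemann sums with integrals. An exceptional cell changes the normalized lower sum for $\int\Gamma\nu$ by $O(k^{-1}\log(2k))$. We obtain numbers $\eta_k\to0$, independent of $J$ and $L$, such that for fixed $J$ and $L\to\infty$,

$$-\log p(\mathbf m)\le kL\Big(\int I(\nu)+\eta_k\Big)+o(L),\qquad-\log\delta(\mathbf m)\ge kL(\mu-\eta_k)-o(L).$$

Take $L=2AR/(\mu J)$. Then (i) holds once $\eta_J<\mu/2$. By (A.6), neighbours on the $k$th leg satisfy

$$-\log p(\mathbf m^+)+\beta\log\delta(\mathbf m^-)\le2k\eta_kL+o(R).$$

Since $\max_{k\le J}k\eta_k/J\to0$, (ii) holds for large $J$. ∎

**Proof of Lemma 2.7.** Taylor's formula gives $|K_b*f-f|\le Cb^s$. For a ball $B$ of radius $\rho\le1$, Assumptions 2 and 3 give

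$$\int_0^{1/\rho}P(X(0)\in B,X(\tau)\in B)\,d\tau\le C\int_0^{1/\rho}\min\{\rho^d,\rho^{2d}(1+\tau^{-d})\}\,d\tau\le C\rho^{d+1}.\tag{A.7}$$

Let $c_b(\tau)=\operatorname{cov}\{K_b(x-X(0)),K_b(x-X(\tau))\}$. Then $|c_b(\tau)|\le C(1+\tau^{-d})$ for $\tau>0$, and $|c_b(\tau)|\le Cb^{-2d-2}\tau^{-d-4}$ for $\tau\ge1$. Splitting at $\tau=1/b$ and using (A.7), we get

$$\int_{\mathbb R}|c_b|+\sum_{k\ge1}|c_b(k/\theta)|\le Cb^{1-d}.\tag{A.8}$$

Since $c_b(0)\le Cb^{-d}$ and $h$ is bounded, (i) follows.

For (ii), the function $X(t+\cdot)\omega$ is almost surely in $L^2$, with spectrum in $[-\pi W_1,\pi W_1]$. Put $H(t)=1+\sqrt{W_1}\,\|X(t+\cdot)\omega\|_2$. By Minkowski's inequality, each moment of $H(t)$ is bounded over $\mathcal P$. The least norm interpolant is an orthogonal projection. Its error therefore has supremum norm at most $H(t)-1$, and it vanishes on $\Pi$. Hence

$$\|\hat X(t,\Pi)-X(t)\|\le(H(t)-1)\,\delta(\mathbf m).\tag{A.9}$$

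With $U(t)=H(t)1\{\|X(t)-x\|\le bH(t)\}$, it follows that

$$|\phi(t,\Pi)-\phi(t,\Pi^-)|\le Cb^{-d}U(t)\min\{1,\delta(\mathbf m^-)/b\}.\tag{A.10}$$

*Conditional mean.* Let $\mathcal G_i=\sigma(X,t_1,\dots,t_{iq})$. Define a law $Q_{\mathbf m}$ on patterns by making the cells independent. In an occupied cell, the first point is uniform on $[jL,jL+1]$. The following gaps have their original law, conditioned to sum to at most $L-L_0-1$.

Suppose for the moment that occurrences may use all epochs after $t_{iq}$. Summing over the index at which each run starts produces the factors $h(d_j)$, and the weight cancels them. Thus, for bounded $F$,

$$E\Big[\sum_{\Pi\text{ occurs with type }\mathbf m}v(t,\Pi)F(\Pi)\Bigm|\mathcal G_i\Big]=\int F\,dQ_{\mathbf m}.\tag{A.11}$$

Restricting to group $i$ matters only if the number $\mathcal N$ of epochs in $(t_{iq},T_i+JL+1]$ exceeds $q$. By (2.1), $Ee^{\mathcal N}\le e^{CR}$. There are at most $\mathcal N^{2J}$ occurrences, each of weight at most $e^{CR}$. The restriction therefore changes the conditional mean of $\xi_i(t)$ by $O(e^{-cR^2})$.

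If $\Pi$ has law $Q_{\mathbf m^+}$, then $\Pi^-$ has law $Q_{\mathbf m^-}$. So the conditional mean telescopes. Since $\phi$ vanishes on the empty pattern, (A.9) and Lemma 2.6(i) give

$$E[\xi_i(t)\mid\mathcal G_i]=K_b(x-X(t))+O(b^sH(t)).\tag{A.12}$$

*Conditional second moment.* A group contains at most $q^{2J}$ occurrences of a type $\mathbf m$, each of weight at most $C/p(\mathbf m)$. By (A.11), their total weight has conditional mean at most one. Use (A.10), the inequality $\min(1,z)^2\le z^\beta$, and Lemma 2.6(ii). The result is

$$E[\xi_i(t)^2\mid\mathcal G_i]\le Cq^{2J}b^{-2d-\beta-\varepsilon}U(t)^2.$$

Splitting according to whether $H(t)\le b^{-\varepsilon}$, and appl
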